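\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{The information staircase: An operational meaning for\\ each term of the replica formulas of Bayesian inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replica formulas express the mutual information of many inference problems as that of a scalar Gaussian channel plus a correction. The total is proportional to the dimension $n$ of the signal, whereas the data consist of $n^2$ numbers or more. We ask how much of this information survives when the data are compressed by an encoder with unlimited computing power. For rank-one matrix and tensor estimation of any order $p$, with any bounded prior and away from first order transitions, the answer is a staircase with steps at $n,n^2,\dots,n^p$ bits. The first step is the scalar channel term. The following ones are the successive terms of a Taylor expansion of the correction. When an optimal summary is combined with fresh data, the mutual information and the minimum mean-square error obey a new replica formula, in which the covariance function of the compressed tensor is replaced by its Taylor polynomial. For random linear estimation there are two steps, and they are the two terms of the replica formula.
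\end{abstract}

\tableofcontents

\section{Introduction}

The replica predictions for the mutual information of dense Bayesian inference problems are now theorems. This is the case for rank-one matrices \cite{XXT,LM}, for tensors \cite{Lesieur,BM}, for random linear estimation \cite{RP,BMDK}, and for very general finite-rank models \cite{CMX,RR}. The resulting formulas have two parts. One is the information carried by a scalar Gaussian channel. The other is an explicit function of the overlap, which corresponds to the Onsager correction of the Thouless--Anderson--Palmer (TAP) approach \cite{TAP}.

The adaptive interpolation of Barbier and Macris \cite{BM} proves such formulas by cutting the data into pieces and replacing the pieces, one at a time, by mean-field observations. Each replacement trades a tensor with $n^p$ entries for a vector with $n$ entries, and the correction accounts for the information lost on the way. In \cite{BM} this trade is a device of the proof. Here we take it literally. Can someone who holds the tensor, but not the signal, carry out the replacement? Could a cleverer or longer summary retain some of the correction? How long would it have to be?

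We answer these questions for the three models of \cite{BM}. Consider a tensor of order $p$ and a budget of $b$ bits, with $n^r\ll b\ll n^{r+1}$. The best summary retains the scalar channel term and the terms of degree at most $r$ in a Taylor expansion of the correction, and nothing more (Theorem~\ref{thm:stair}). The mean-field replacement is thus realizable, and optimal among all summaries of subquadratic size. It is also the first of $p$ levels. The higher levels matter for estimation: when the summary is pooled with new data, each level has its own replica formula and its own optimal error (Theorem~\ref{thm:fresh}). For random linear estimation, the whole correction appears at the scale $n^2$ (Theorem~\ref{thm:rle}).

The quantity that we compute is the information bottleneck function \cite{WW,TPB}. It has been determined for memoryless pairs \cite{WW} and for jointly Gaussian ones \cite{CGTW}, including regression with a Gaussian prior and a design known to the decoder \cite{NS}. Our models are of neither kind. A separate literature bounds the Fisher information of quantized samples \cite{BHO} and proves memory lower bounds for regression \cite{SSV}. The closest work in that direction is by Dudeja and Hsu \cite{DH}, who bound from below the product of memory, passes and sample size in tensor estimation. These are bounds on orders of magnitude. We know of no earlier determination of the information retained by an optimal summary of a spiked matrix or tensor.

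The idea of the converse is as follows. Given a short summary, the tensor still has almost the entropy of pure noise. By Talagrand's transport inequality \cite{Tal}, a small displacement turns it into exact Gaussian noise, independent of the summary. We show that this displacement cannot alter the correlation of the tensor with the high-degree part of the signal. That correlation then certifies information which the summary has missed. The main point is a bound on posterior cumulants of all orders, averaged over a weak side channel.

Several ingredients are borrowed. Expanding a Hamiltonian around a magnetization is central to the TAP analyses of \cite{Subag,CPS}; see \cite{FMM} for the TAP free energy in inference. Transport inequalities were used for converses in information theory in \cite{PW,BWO}. The use of a weak Gaussian side channel to decorrelate the posterior, and the interpolation in the appendix, follow \cite{BM}.

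Section~\ref{sec:main} proves the staircase law for matrices and tensors, assuming two lemmas. Section~\ref{sec:fresh} treats estimation from a summary and fresh data, and Section~\ref{sec:rle} treats random linear estimation. The lemmas are proved in Sections~\ref{sec:conc} and~\ref{sec:energy}, which use none of the three theorems.

\section{The information staircase: Main ideas}\label{sec:main}

Information is measured in nats. For vectors and tensors, $a\cdot b$ is the Euclidean inner product and $|a|$ the associated norm. The standard Gaussian measure is $\gamma$, and $\gamma_a$ is its translate with mean $a$. We write $D(X|A\,\|\,Q)=\E\,D(P_{X|A}\|Q)$ for an averaged relative entropy, where $Q$ may depend on $A$. Posterior averages are denoted $\langle-\rangle$, and $X,X'$ are independent posterior samples (replicas). By Bayes' rule the signal can itself be treated as a replica. Finally, $a_n\ll b_n$ means $a_n=o(b_n)$, and constants $C$ do not depend on $n$.

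\subsection{Summaries of a rank-one tensor: Setting and main result}

The signal $S\in\mathbb R^n$ has i.i.d.\ components of law $P_0$. We assume that $P_0$ is supported in $[-M,M]$ and is not a point mass, and we set $\rho=\E S_1^2$. For a fixed order $p\ge2$ and $\lambda>0$, one observes
\begin{equation}\label{model}
W=\sqrt{\lambda n}\,\phi(S)+Z,\qquad \phi(x)=n^{-p/2}x^{\otimes p},
\end{equation}
where $Z$ has $n^p$ i.i.d.\ $\mathcal N(0,1)$ entries.

Let $i(h)=I(S_1;\sqrt h\,S_1+G_1)$ with $G_1\sim\mathcal N(0,1)$. The function $\mmse(h)=2i'(h)$ is the error of this scalar channel \cite{GSV}, and it is strictly decreasing. For a polynomial $\xi$, define the replica symmetric (RS) potential
\[
i_{\rm RS}(q;\xi)=i(\xi'(q))+\tfrac12B_\xi(\rho,q),\qquad B_\xi(a,q)=\xi(a)-\xi(q)-\xi'(q)(a-q).
\]
The RS formula \cite{LM,Lesieur}, \cite[Theorems 1 and 2]{BM} states that
\begin{equation}\label{RS}
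\lim_{n\to\infty}\frac1nI(S;W)=\min_{q\ge0}i_{\rm RS}(q;\xi),\qquad \xi(q)=\lambda q^p .
\end{equation}
We have
\begin{equation}\label{dq}
\partial_q i_{\rm RS}(q;\xi)=\tfrac12\xi''(q)\,\big[\mmse(\xi'(q))-\rho+q\big].
\end{equation}
The bracket is non-positive at $q=0$, so it vanishes at every minimizer.

Call $\lambda$ \emph{regular} if the minimizer in \eqref{RS} is unique, and denote it by $m_*$. By the envelope theorem this holds exactly when the limit \eqref{RS} is differentiable in $\lambda$, and the derivative is then $(\rho^p-m_*^p)/2$. The limit is concave in $\lambda$, so all but countably many $\lambda$ are regular. We fix a regular $\lambda$ and put
\[
h=\xi'(m_*),\qquad w_j=\binom pj m_*^{p-j}(\rho-m_*)^j,\qquad \cI_r=i(h)+\frac\lambda2\sum_{j=2}^r w_j .
\]
Then $\mmse(h)=\rho-m_*$. By Taylor's formula the limit \eqref{RS} equals $\cI_p$.

A \emph{summary of size $b$} is a random variable $T$, drawn from $W$ through an arbitrary Markov kernel, with $I(W;T)\le b$.

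\begin{thm}[Staircase law]\label{thm:stair}
Let $\lambda$ be regular, $1\le r\le p$ and $n^r\ll b_n\ll n^{r+1}$. Then
\[
\lim_{n\to\infty}\ \sup_T\ \frac1nI(S;T)=\cI_r=i(h)+\frac\lambda2\sum_{j=2}^r\binom pj m_*^{p-j}(\rho-m_*)^j,
\]
where the supremum is over summaries of size $b_n$.
\end{thm}
\begin{proof}
Combine Propositions~\ref{prop:upper} and~\ref{prop:lower} below.
\end{proof}

For a matrix, every budget between $n$ and $n^2$ buys exactly $i(h)$, and any positive fraction of the Onsager term $\lambda(\rho-m_*)^2/2$ costs order $n^2$ bits. For a tensor with $m_*>0$, all $p$ steps have positive height. If $m_*=0$, only the last step is present: the tensor carries $\lambda\rho^p/2$ nats per component, yet every summary of size $o(n^p)$ carries $o(1)$ per component. We do not determine the shape of a step, that is, the limit when $b_n/n^r$ tends to a positive constant.

\begin{remark}[Size and bits]
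A function of $W$ with at most $e^b$ values is a summary of size $b$. Conversely, given shared randomness, a summary of size $b$ can be conveyed by a message of expected length $b+\ln(b+1)+O(1)$ nats \cite{LE}.
\end{remark}

\begin{remark}[Symmetric noise]
In \cite{BM} only the entries with ordered indices are recorded, with noise variance $\Delta=1/(p\lambda)$. Symmetrizing $W$ gives that model, except that the $O(n^{p-1})$ entries with a repeated index are noisier. The data of \cite{BM} therefore amount to $W$ together with $O(1)$ extra nats about $S$. Proposition~\ref{prop:upper} tolerates $o(n)$ extra nats, so our results hold in both conventions.
\end{remark}

\subsection{Whitening and the energy identity}

We say that a random variable $T$ \emph{leaks little} if $I(S;T|W)=o(n)$. A random vector $\hat m\in[-M,M]^n$ is a \emph{good estimator} if it leaks little and $\E|S-\hat m|^2/n\to\rho-m_*$. The first lemma provides one, up to a sign. It is a form of overlap concentration; compare \cite[Theorem 2]{LM} for $p=2$. Its proof is in Section~\ref{sec:conc}.

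\begin{lemma}[Estimation up to a sign]\label{lem:sign}
Consider \eqref{model} with $\lambda$ replaced by $\lambda_n\to\lambda$. There is a function $v=v(W)$ with values in the grid $(\frac Mn\mathbb Z\cap[-M,M])^n$ such that $|v|^2/n\to m_*$ and $|v\cdot S|/n\to m_*$ in probability.
\end{lemma}

Given $\hat m$, write $x=\hat m+(x-\hat m)$ and expand the tensor power:
\[
\phi(x)=\sum_{j=0}^p\phi_j(x),\qquad \phi_j(x)=n^{-p/2}\sum_{|A|=j}(x-\hat m)^{\otimes A}\otimes\hat m^{\otimes A^c}.
\]
Here $A\subset\{1,\dots,p\}$ is the set of slots occupied by $x-\hat m$. We abbreviate $\phi_j=\phi_j(S)$. The next lemma is the source of the scales $n^j$. It is proved in Section~\ref{sec:energy}.

\begin{lemma}[Energy identity]\label{lem:energy}
Let $\hat m$ be a good estimator and $\widetilde W$ a tensor of law $\gamma$, such that the pair $(\hat m,\widetilde W)$ leaks little. Then $\E[\phi_j\cdot\phi_k]\to w_j\delta_{jk}$ for all $j,k$. If moreover $2\le j\le p$ and $\E|W-\widetilde W|^2\ll n^j$, then
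\[
\E[\widetilde W\cdot\phi_j]=\sqrt{\lambda n}\,(w_j+o(1)).
\]
\end{lemma}

Such tensors $\widetilde W$ come from Talagrand's inequality \cite{Tal}: any law $\mu$ can be coupled to $\gamma$ with mean square distance at most $2D(\mu\|\gamma)$. The coupling is a Knothe map, which depends measurably on $\mu$. Given any random variable $T$, apply this to $P_{W|T}$. We obtain a tensor $\widetilde W$ that is drawn from $(W,T)$, has law $\gamma$, and is independent of $T$. We call it the \emph{whitening of $W$ given $T$}. Since $D(P_W\|\gamma)\le\lambda M^{2p}n/2$,
\begin{equation}\label{white}
\E|W-\widetilde W|^2\le2D(W|T\,\|\,\gamma)\le 2I(W;T)+Cn .
\end{equation}
We will also use the elementary identity, for a law $\mu$ with mean $\bar\mu$,
\begin{equation}\label{shift}
D(\mu\|\gamma)=D(\mu\|\gamma_a)+a\cdot\bar\mu-\tfrac12|a|^2 .
\end{equation}

\subsection{Upper bound}

Suppose that $T$ leaks little and $I(W;T)\ll n^{r+1}$, with $r\ge1$. Let $\hat m=\pm v(W)$, with the sign chosen so that $\hat m\cdot S\ge0$. By Lemma~\ref{lem:sign} this is a good estimator. The pair $T'=(T,\hat m)$ still leaks little, and
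\[
I(W;T')\le I(W;T)+n\ln(2n+1)\ll n^{r+1}.
\]
Let $\widetilde W$ be the whitening of $W$ given $T'$. By \eqref{white}, Lemma~\ref{lem:energy} applies to every $j>r$.

Put $f=\sqrt{\lambda n}\sum_{j>r}\phi_j$, which is a function of $(S,T')$. Using data processing, the independence of $\widetilde W$ and $T'$, and \eqref{shift}, we get
\begin{align*}
I(S;W|T')\ge I(S;\widetilde W|T')=D(\widetilde W|S,T'\,\|\,\gamma)
&\ge\E[\widetilde W\cdot f]-\tfrac12\E|f|^2\\
&=\frac{\lambda n}2\sum_{j>r}w_j+o(n).
\end{align*}
The last sum equals $n(\cI_p-\cI_r)$. By the chain rule,
\[
I(S;T)\le I(S;T')=I(S;W)+I(S;T'|W)-I(S;W|T').
\]
Together with \eqref{RS} this proves:

\begin{proposition}[Upper bound]\label{prop:upper}
Let $1\le r\le p$. If $T$ leaks little and $I(W;T)\ll n^{r+1}$, then $I(S;T)\le n\cI_r+o(n)$.
\end{proposition}

\subsection{Lower bound}\label{sec:lower}

Let $b_n\gg n^r$. Choose $K\to\infty$ and $\delta\to0$ so slowly that
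\[
2^K\ln(1/\delta)\ll\min(b_n/n^r,\ \ln n).
\]

\paragraph{The mean-field observation.}
Assume first that $m_*>0$. Split the indices into $K$ blocks whose sizes differ by at most one. For a block $B$, the entries of $W$ with no index in $B$ form an instance $W^B$ of \eqref{model}. Its dimension is $n-|B|$ and its parameter is $\lambda(1-|B|/n)^{p-1}\to\lambda$. Let $e_B$ be a unit vector along $v(W^B)$, regarded as a vector of $\mathbb R^n$ that vanishes on $B$. For $i\in B$ define the cavity field
\[
F_i^0=\sqrt{\frac{1-\delta}p}\ \sum_{a=1}^pW\cdot\big(e_B^{\otimes(a-1)}\otimes\mathbf 1_i\otimes e_B^{\otimes(p-a)}\big)+\sqrt\delta\,G_i',
\]
where $\mathbf 1_i$ is the $i$-th basis vector and $G'$ is fresh standard Gaussian noise. The tensors in this sum are orthonormal as $a$ and $i\in B$ vary, and they are supported away from the entries of $W^B$. Hence
\[
F^0_i=\alpha_BS_i+G_i,\qquad \alpha_B=\sqrt{(1-\delta)p\lambda}\,\big(e_B\cdot S/\sqrt n\big)^{p-1}.
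\]
Conditionally on $(W^B,S_{B^c})$, the number $\alpha_B$ is fixed and the pairs $(S_i,G_i)_{i\in B}$ are i.i.d.\ with law $P_0\otimes\mathcal N(0,1)$. By Lemma~\ref{lem:sign}, the bounded variable $|\alpha_B|$ tends to $\sqrt h$ in probability, uniformly in $B$.

Let $U$ be the list of the $K$ signs of the $\alpha_B$, and obtain $F$ from $F^0$ by multiplying each block by its sign. The encoder does not know $U$. It appears only in the analysis, and $H(U)\le K\ln2=o(n)$. If $m_*=0$ then $h=0$, and we simply let $F=F^0$ be pure noise and $U$ be trivial.

In both cases the Gaussian capacity bound gives $I(W;F^0)\le Cn\ln(1/\delta)$. The law of large numbers within each block gives
\begin{equation}\label{lln}
\frac1n\sum_ig(S_i,F_i)\longrightarrow\E\,g(S_1,\sqrt hS_1+G_1)\quad\text{in }L^1
\end{equation}
for every continuous $g$ of polynomial growth.

Let $\pi_y(dx)\propto e^{\sqrt h\,yx-hx^2/2}P_0(dx)$ be the scalar posterior. Taking $g(x,y)=\ln\frac{d\pi_y}{dP_0}(x)$ in \eqref{lln} shows that
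\[
I(S;F)=n\,i(h)+D\big(S|F\,\big\|\,{\textstyle\bigotimes_i}\pi_{F_i}\big)+o(n).
\]
Proposition~\ref{prop:upper} with $r=1$ applies to $F$. Therefore
\begin{equation}\label{product}
I(S;F)=n\cI_1+o(n),\qquad D\big(S|F\,\big\|\,{\textstyle\bigotimes_i}\pi_{F_i}\big)=o(n).
\end{equation}
Until the end of Section~\ref{sec:fresh}, $\hat m_i$ denotes the mean of $\pi_{F_i}$. By \eqref{lln} and $\mmse(h)=\rho-m_*$, the vector $\hat m$ is a good estimator. It is zero when $m_*=0$.

\paragraph{The higher levels.}
Let $\widetilde W$ be the whitening of $W$ given $F^0$, and put $\overline W=\sqrt{1-\delta}\,\widetilde W+\sqrt\delta\,Z''$ with a fresh $Z''\sim\gamma$. Then $\overline W$ also has law $\gamma$ and is independent of $F^0$. By \eqref{white}, Lemma~\ref{lem:energy} applies to every $j\ge2$. With $f_k=\sqrt{\lambda n}\sum_{j=2}^k\phi_j$ it gives
\begin{equation}\label{gain}
\E[\overline W\cdot f_k]-\tfrac12\E|f_k|^2=n(\cI_k-\cI_1)+o(n),\qquad1\le k\le p .
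\end{equation}

Let $\cV$ be the span of the product tensors that have $\hat m$ in at least $p-r$ slots. It contains $f_r$ and has dimension at most $\binom prn^r$. Let $\cV^0$ be the sum of the spaces $\cV$ over all possible values of $U$. This larger space depends on $F^0$ only. Writing $\Pi$ for orthogonal projections, we define the summary
\[
T_r=(F^0,\ \Pi_{\cV^0}\overline W).
\]
Its size is at most $\big(Cn+2^K\binom prn^r\big)\ln(1/\delta)$, which is below $b_n$ for large $n$.

Put $J=\Pi_\cV\overline W$. With $\gamma$ now the standard Gaussian measure of $\cV$,
\[
I(S;J|F)=D(J|S,F\,\|\,\gamma)-D(J|F\,\|\,\gamma).
\]
By \eqref{shift} and \eqref{gain}, the first term is at least $n(\cI_r-\cI_1)-o(n)$. The second is at most $I(\overline W;F^0,U)\le H(U)$. Adding \eqref{product}, we find
\begin{equation}\label{FJ}
I(S;F,J)\ge n\cI_r-o(n).
\end{equation}
Since $(F,J)$ is a function of $(T_r,U)$, we have shown:

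\begin{proposition}[Lower bound]\label{prop:lower}
If $b_n\gg n^r$, then $T_r$ is a summary of size $b_n$ for large $n$, and $I(S;T_r)\ge n\cI_r-o(n)$.
\end{proposition}

\section{Application to estimation from a summary and fresh data}\label{sec:fresh}

\subsection{A compressed and an uncompressed tensor: Setting and result}

The interpolating models of \cite{BM} combine a mean-field observation with a tensor that has not yet been replaced. The corresponding compression problem is the following. The tensor $W$ is reduced to a summary $T$ and discarded. A second tensor
\[
W'=\sqrt{\lambda'n}\,\phi(S)+Z'
\]
then arrives, with independent noise, and one estimates the signal from $(T,W')$. Define
\[
\zeta_r(q)=\sum_{j=0}^r\frac{\xi^{(j)}(m_*)}{j!}(q-m_*)^j+\lambda'q^p .
\]

\begin{thm}[RS formula for a compressed tensor]\label{thm:fresh}
Let $\lambda$ be regular, $1\le r\le p$ and $n^r\ll b_n\ll n^{r+1}$. Let $T$ range over the summaries of $W$ of size $b_n$. For every $\lambda'\ge0$,
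\begin{equation}\label{RSr}
\lim_{n\to\infty}\ \sup_T\ \frac1nI(S;T,W')=\min_{m_*\le q\le\rho}i_{\rm RS}(q;\zeta_r).
\end{equation}
If $\lambda'>0$ and the minimizer $q_r$ is unique, which holds for all but countably many $\lambda'$, then
\begin{equation}\label{MMSEr}
\lim_{n\to\infty}\ \inf_T\ \frac1{n^p}\,\E\big|S^{\otimes p}-\E[S^{\otimes p}|T,W']\big|^2=\rho^p-q_r^p .
\end{equation}
Both optima are attained asymptotically by $T_r$, which does not depend on $\lambda'$.
\end{thm}

For $r=1$ the tensor is worth a scalar channel of signal-to-noise ratio $h$, as in the interpolation of \cite{BM}. For $r=p$ nothing is lost.

\begin{remark}[The hierarchy is strict]\label{rem:strict}
Let $\lambda'>0$. For $\zeta_r$, the bracket in \eqref{dq} is non-positive at $m_*$ and positive at $\rho$, and $\zeta_r''>0$ on $(m_*,\rho]$. So every minimizer solves
\begin{equation}\label{fixed}
q=\rho-\mmse(\zeta_r'(q)).
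\end{equation}
Suppose that $m_*>0$ and that the minimizers are unique. Then \eqref{fixed} forces $q_r>m_*$. As $\zeta_{r+1}'>\zeta_r'$ on $(m_*,\rho]$, it also forces $q_{r+1}\ne q_r$. A larger budget cannot increase the error, so $m_*<q_1<\dots<q_p$.
\end{remark}

\subsection{Proof of the RS formula}

We keep the notation of Section~\ref{sec:lower}.

\paragraph{One summary dominates all others.}
Let $T$ be any summary of size $o(n^{r+1})$, drawn independently of the construction of $T_r$ given $W$. Proposition~\ref{prop:upper} applies to the triple $(T,F,J)$. Comparing with \eqref{FJ} gives $I(S;T|F,J)=o(n)$. The noise of $W'$ is independent of everything else, so
\[
I(S;T|F,J,W')\le I(S,W';T|F,J)=I(S;T|F,J)=o(n).
\]
Consequently
\begin{equation}\label{sandwich}
I(S;T,W')-o(n)\le I(S;F,J,W')\le I(S;T_r,W')+H(U).
\end{equation}
It remains to compute the middle term.

\paragraph{Reduction to a centred model.}
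For $y\in\mathbb R^n$, let $Q_y$ be the following law of a triple $(S,J,W')$. The components $S_i\sim\pi_{y_i}$ are independent, with means $\hat m_i$. Given $S$, the pair $(J,W')$ equals $\sqrt n\,\Psi(S)$ plus standard Gaussian noise, where $J\in\cV$ and
\[
\Psi(x)=\Big(\sqrt\lambda\sum_{j=2}^r\phi_j(x),\ \sqrt{\lambda'}\,\phi(x)\Big).
\]
We claim that
\begin{equation}\label{close}
D(S,J,W'|F\,\|\,Q_F)=o(n).
\end{equation}
In the chain rule, the contribution of $S$ is $o(n)$ by \eqref{product}, and that of $W'$ is zero. To treat $J$, note that \eqref{RS} and \eqref{product} give
\[
D(\overline W|S,F\,\|\,\gamma)\le I(\overline W;S|F^0)+H(U)\le I(W;S|F^0)+H(U)=n(\cI_p-\cI_1)+o(n).
\]
By \eqref{gain}, a shift of the mean by $f_p$ already accounts for this amount. Hence \eqref{shift} yields $D(\overline W|S,F\,\|\,\gamma_{f_p})=o(n)$. Projecting on $\cV$,
\[
D(J|S,F\,\|\,\gamma_{\Pi_\cV f_p})=o(n).
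\]
Next, a product tensor with more than $r$ factors orthogonal to $\hat m$ is orthogonal to $\cV$. By \eqref{lln}, the projection of $S-\hat m$ on the span of $\hat m$ has mean square norm $o(n)$. Thus $\E|\Pi_\cV f_p-f_r|^2=o(n)$. Finally, \eqref{shift} implies $|\bar\mu-a|^2\le2D(\mu\|\gamma_a)$, and therefore
\[
D(\mu\|\gamma_{a'})\le2D(\mu\|\gamma_a)+|a-a'|^2 .
\]
So $D(J|S,F\,\|\,\gamma_{f_r})=o(n)$, which proves \eqref{close}.

Let $\iota_y$ be the information density between $S$ and $(J,W')$ under $Q_y$, and let $I_y$ be its mean under $Q_y$. Under the true law,
\[
I(S;J,W'|F)=\E\,\iota_F+D(J,W'|S,F\,\|\,Q_F)-D(J,W'|F\,\|\,Q_F),
\]
where $Q_F$ stands for the appropriate conditional or marginal law. Both relative entropies are $o(n)$ by \eqref{close}. Under $Q_y$, the variable $\iota_y$ satisfies the sub-Gaussian bound \eqref{subg} below, uniformly in $y$. The Donsker--Varadhan inequality and \eqref{close} then give $|\E\iota_F-\E I_F|\le C\sqrt{n\cdot o(n)}$. Altogether,
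\begin{equation}\label{transfer}
I(S;F,J,W')=n\,i(h)+\E I_F+o(n).
\end{equation}

The model $Q_y$ has independent components and independent noise, so adaptive interpolation solves it. This is done in Appendix~\ref{app}.

\begin{lemma}[RS formula for the centred model]\label{lem:centred}
If the empirical law of the components of $y=y^{(n)}$ converges weakly to the law of $\sqrt hS_1+G_1$, then $i(h)+I_y/n\to\min_{m_*\le q\le\rho}i_{\rm RS}(q;\zeta_r)$.
\end{lemma}

\paragraph{Conclusion.}
By \eqref{lln} the empirical law of $F$ converges in probability, and $I_y/n$ is bounded. So \eqref{sandwich}, \eqref{transfer} and Lemma~\ref{lem:centred} prove \eqref{RSr}, and they show that $T_r$ attains it.

For \eqref{MMSEr}, take any sequence of summaries $T$ of size $b_n$. The pair $(T,T_r)$ is a summary of size $2b_n$, so $I(S;T,T_r,W')/n$ converges to the right side of \eqref{RSr} for every $\lambda'$. These functions of $\lambda'$ are concave. Their derivative is half the error in \eqref{MMSEr} for the summary $(T,T_r)$ \cite{GSV}. By the envelope theorem and \eqref{fixed}, the limit is differentiable exactly where $q_r$ is unique, with derivative $(\rho^p-q_r^p)/2$. Derivatives of concave functions converge at such points. Hence the error of $(T,T_r)$ tends to $\rho^p-q_r^p$. The error of $T$ alone is no smaller, and taking $T$ constant shows that $T_r$ attains the limit. \qed

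\section{Application to Gaussian random linear estimation}\label{sec:rle}

\subsection{Summaries of linear measurements: Setting and result}

In this section $P_0$ has finite support, as in \cite{BM}. The data are $\cD=(\Phi,Y)$, where
\[
Y=\Phi S+\sqrt\Delta\,Z .
\]
The matrix $\Phi\in\mathbb R^{N\times n}$ has i.i.d.\ $\mathcal N(0,1/n)$ entries, $Z$ is standard Gaussian, and $N/n\to\alpha>0$. A summary of size $b$ is now drawn from $\cD$ and satisfies $I(\cD;T)\le b$. The decoder does not see $\Phi$. The RS formula \cite{RP,BMDK}, \cite[Theorem 3]{BM} states that $I(S;\cD)/n$ converges to
\[
f(\alpha,\Delta)=\min_{E\ge0}\Big\{i\Big(\frac\alpha{\Delta+E}\Big)+\psi(E)\Big\},\qquad
\psi(E)=\frac\alpha2\Big[\ln\Big(1+\frac E\Delta\Big)-\frac E{\Delta+E}\Big].
\]

\begin{thm}[Staircase law for random linear estimation]\label{thm:rle}
Suppose that the minimizer $E_*$ is unique, and put $h=\alpha/(\Delta+E_*)$. With the supremum taken over summaries of size $b_n$,
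\[
\lim_{n\to\infty}\ \sup_T\ \frac1nI(S;T)=
\begin{cases}
i(h)&\text{if } n\ll b_n\ll n^2,\\
i(h)+\psi(E_*)&\text{if } b_n\gg n^2.
\end{cases}
\]
\end{thm}

\subsection{Proof of the staircase law}

Stationarity gives $E_*=\mmse(h)$, and the envelope theorem gives
\begin{equation}\label{derivs}
\partial_\alpha f=\frac12\ln\Big(1+\frac{E_*}\Delta\Big),\qquad \partial_{1/\Delta}f=\frac\alpha2\,\frac{\Delta E_*}{\Delta+E_*}.
\end{equation}
The information density of this model has variance $O(n)$, locally uniformly in the parameters \cite{RP}. So Lemma~\ref{lem:rigid} below applies, with $\cD_0=\Phi$, $\theta(x)=\Phi x/\sqrt n$ and $s=1/\Delta$.

\paragraph{Lower bounds.}
Let $\hat Z=\E[Z|\cD]$, and let $e$ be a unit vector along $\hat Z$. Note that $\sqrt\Delta\,(Z-\hat Z)=-\Phi(S-\E[S|\cD])$. Part (i) of Lemma~\ref{lem:rigid} and \eqref{derivs} give, in probability,
\[
\frac{|\hat Z|^2}n\longrightarrow\alpha-\frac{\alpha E_*}{\Delta+E_*}=\Delta h .
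\]
Part (ii), applied to the single bit $\mathrm{sign}(e\cdot(Z-\hat Z))$, gives $\E|e\cdot(Z-\hat Z)|=o(\sqrt n)$. Hence $e\cdot Z/\sqrt n\to\sqrt{\Delta h}$ in probability.

Now delete the $i$-th column $\Phi_i$ of $\Phi$, and regard $Z^i=Z+S_i\Phi_i/\sqrt\Delta$ as the noise. Given $S$ and the other columns, $Z^i$ has law $\mathcal N(0,(1+S_i^2/(n\Delta))I_N)$, which is within $o(1)$ of $\gamma$ in total variation. The previous paragraph, applied with $n-1$ components, therefore gives a unit vector $e^i$ with $e^i\cdot Z^i/\sqrt n\to\sqrt{\Delta h}$ in probability. This vector is computed from $Y$ and the other columns.

Put $F_i=\sqrt n\,\Phi_i\cdot e^i$. Given $S$, $Z^i$ and the other columns,
\[
F_i\sim\mathcal N\Big(\frac{\sqrt{n\Delta}\;e^i\cdot Z^i}{n\Delta+S_i^2}\,S_i,\ \frac{n\Delta}{n\Delta+S_i^2}\Big).
\]
So $(S_i,F_i)$ converges in law to $(S_1,\sqrt hS_1+G_1)$, and its law does not depend on $i$. In particular,
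\begin{equation}\label{mmseup}
\limsup_{n\to\infty}\frac1n\E\big|S-\E[S|\cD]\big|^2\le\mmse(h)=E_* .
\end{equation}
Let $T=([F_i])_{i\le n}$, where $[\,\cdot\,]$ is a quantizer with finitely many intervals. This summary has size $O(n)$. Since the $S_i$ are independent, $I(S;T)\ge\sum_iI(S_i;[F_i])$. Refining the quantizer gives the lower bound $i(h)$.

For $b_n\gg n^2$, keep $\Phi'=\sqrt{1-\delta}\,\Phi+\sqrt\delta\,\Phi''$ and $Y'=Y+\sqrt\delta\,Z''$, where $\Phi'',Z''$ are fresh copies of $\Phi,Z$. For fixed $\delta$ the size is $O(n^2)$. Given $(S,\Phi')$, the vector $Y'$ is $\sqrt{1-\delta}\,\Phi'S$ plus white Gaussian noise of variance $\Delta+\delta+\delta|S|^2/n$. Revealing $|S|^2$ costs $O(\ln n)$ nats and allows the decoder to raise this variance to $\Delta+\delta+\delta M^2$. The retained information per component is thus at least
\[
f\Big(\alpha,\frac{\Delta+\delta+\delta M^2}{1-\delta}\Big)-o(1).
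\]
Let $\delta\to0$. The matching upper bound is data processing.

\paragraph{Upper bound for $b_n\ll n^2$.}
We first show that every random vector $a\in[-M,M]^n$ with $I(S;a|\cD)=o(n)$ satisfies
\begin{equation}\label{logerr}
\liminf_{n\to\infty}\E\ln\Big(1+\frac{|S-a|^2}{n\Delta}\Big)\ge\ln\Big(1+\frac{E_*}\Delta\Big).
\end{equation}
Reveal $a$ and the integer $L=\lceil|S-a|^2\rceil$, which together carry $o(n)$ nats given $\cD$. After this, $\lfloor\tau n\rfloor$ fresh measurements still carry at least $n(f(\alpha+\tau,\Delta)-f(\alpha,\Delta))-o(n)$ nats. By the Gaussian capacity bound they carry at most $\frac{\tau n}2\E\ln(1+L/(n\Delta))$. Letting $\tau\to0$ and using \eqref{derivs} proves \eqref{logerr}.

Let $T$ be a summary of size $o(n^2)$. We may assume that it contains $\hat m$, the posterior mean $\E[S|\cD]$ rounded to the grid of Lemma~\ref{lem:sign}. Put $u=S-\hat m$. Whitening $\sqrt n\,\Phi$ given $T$ yields a matrix $\widetilde\Phi$ that has the law of $\Phi$ and is independent of $T$. The difference $\Gamma=\Phi-\widetilde\Phi$ satisfies $\E|\Gamma|^2=o(n)$ and $\E\|\Gamma\|_{\rm op}^4\le C$.

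Let $m$ and $\kappa_2$ be the posterior mean and covariance given $\cD$ and a side channel $\sqrt t\,S+G$, where $t\to0$ so slowly that $\E|\Gamma|^2\ll nt$. By \eqref{logerr} and Jensen's inequality, $\E|S-m|^2\ge nE_*-o(n)$. With \eqref{mmseup} and Pythagoras' theorem this gives $\E|m-\hat m|^2=o(n)$, and hence $\E|\Gamma(m-\hat m)|^2=o(n)$. By Lemma~\ref{lem:cum} below with $j=2$,
\[
\E|\Gamma(S-m)|^2=\E\big[\Gamma^{\!\top}\Gamma\cdot\E_G\kappa_2\big]\le M\sqrt{n/t}\ \E\big[\|\Gamma\|_{\rm op}|\Gamma|\big]=o(n).
\]
Therefore $\E|\Gamma u|^2=o(n)$. Part (i) of Lemma~\ref{lem:rigid} now gives
\[
\frac1n\E|\widetilde\Phi u|^2=\frac1n\E|\Phi u|^2+o(1)\longrightarrow\frac{\alpha\Delta E_*}{\Delta+E_*}.
\]
Apply the Donsker--Varadhan inequality to the law of $\widetilde\Phi$ given $(S,T)$, with the test function $-|\widetilde\Phi u|^2/(2\Delta)$. Using \eqref{logerr} for $a=\hat m$, we get
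\[
I(S;\cD|T)\ge I(S;\widetilde\Phi|T)\ge\frac N2\E\ln\Big(1+\frac{|u|^2}{n\Delta}\Big)-\frac{\E|\widetilde\Phi u|^2}{2\Delta}\ge n\psi(E_*)-o(n).
\]
Since $I(S;T)=I(S;\cD)-I(S;\cD|T)$, the proof is complete. \qed

\section{Concentration and rigidity of posterior means}\label{sec:conc}

For data $\cD$, the information density is $\iota(S;\cD)=\ln\frac{dP_{S|\cD}}{dP_S}(S)$. We first record its concentration.

Call a map $\Psi$ on $[-M,M]^n$ \emph{tame} if $|\Psi|\le C$ and if $\Psi(x)\cdot\Psi(x')$ changes by at most $C/n$ when one component of $x$ is changed. The maps $x/\sqrt n$ and $\phi$, and the map $\Psi$ of Section~\ref{sec:fresh}, are tame, and so are their concatenations. Indeed, their inner products are polynomials in the normalized inner products of $x$, $x'$ and a fixed $\hat m$. For $\cD=\sqrt n\,\Psi(S)+Z$,
\[
\iota=\frac n2|\Psi(S)|^2+\sqrt n\,Z\cdot\Psi(S)-\ln\int e^{n\Psi(x)\cdot\Psi(S)+\sqrt nZ\cdot\Psi(x)-\frac n2|\Psi(x)|^2}P_S(dx).
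\]
If $\Psi$ is tame, this is $C\sqrt n$-Lipschitz in $Z$, and its average over $Z$ has bounded differences in $S$. If the $S_i$ are independent, Gaussian concentration and the bounded differences inequality give
\begin{equation}\label{subg}
\ln\E\,e^{\beta(\iota-\E\iota)}\le Cn\beta^2\qquad\text{for all }\beta\in\mathbb R .
\end{equation}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\cD_s=(\cD_0,\sqrt{sn}\,\theta(S)+Z)$, where $Z$ is fresh standard Gaussian noise, the map $\theta$ may depend on $\cD_0$, and $\E|\theta(S)|^2\le C$. Assume that $\iota(S;\cD_{s_n})/n$ converges in $L^1$ to a constant $\ell(s)$ whenever $s_n\to s>0$. Let $\ell$ be differentiable at $s$, let $s_n\to s$, and put $\cD=\cD_{s_n}$. Then:
\begin{itemize}
\item[(i)] $\operatorname{tr}\Cov(\theta(S)|\cD)\to2\ell'(s)$ in $L^1$;
\item[(ii)] if $I(S;T|\cD)=o(n)$, then $\E\big|\E[\theta(S)|\cD,T]-\E[\theta(S)|\cD]\big|^2\to0$.
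\end{itemize}
\end{lemma}
\begin{proof}
Let $V_n=\operatorname{tr}\Cov(\theta(S)|\cD)$. The I-MMSE relation \cite{GSV} and concavity give $\E V_n\to2\ell'(s)$.

Let $O=\sqrt{\tau n}\,\theta(S)+Z'$ have fresh noise, so that $(\cD,O)$ is equivalent to $\cD_{s_n+\tau}$. For a given value of $\cD$, the information between $S$ and $O$ is
\[
\E\big[\iota(S;\cD,O)-\iota(S;\cD)\,\big|\,\cD\big],
\]
and it is at most $\tau nV_n/2$. Divided by $n$, it converges in $L^1$ to $\ell(s+\tau)-\ell(s)$. Letting $\tau\to0$ gives $\E(2\ell'(s)-V_n)_+\to0$. Together with the limit of $\E V_n$, this proves (i).

For (ii), the chain rule gives
\[
I(S;O|\cD)\le I(S;O|\cD,T)+I(S;T|\cD)\le\frac{\tau n}2\E\operatorname{tr}\Cov(\theta(S)|\cD,T)+o(n).
\]
Hence $\E\operatorname{tr}\Cov(\theta(S)|\cD,T)\ge\E V_n-o(1)$. Pythagoras' theorem concludes the proof.
\end{proof}

Call the data $\cD$ \emph{pure} if $\E|\Cov(S|\cD)|^2=o(n^2)$. A weak side channel $R_t=\sqrt t\,S+G$ produces purity. Indeed, the identity behind overlap concentration in \cite[Section 5]{BM} reads
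\begin{equation}\label{pin}
\frac d{dt}\E\big|\E[S|\cD,R_t]\big|^2=\E|\Cov(S|\cD,R_t)|^2,
\quad\text{so}\quad\int_0^\infty\E|\Cov(S|\cD,R_t)|^2\,dt\le M^2n .
\end{equation}
Let $m$ and $\Sigma$ be the posterior mean and covariance given $\cD$. Then
\begin{equation}\label{pure}
\big\langle((X-m)\cdot(X'-m))^2\big\rangle=|\Sigma|^2,\qquad\big\langle((X-m)\cdot a)^2\big\rangle\le|\Sigma|\,|a|^2\quad\text{for every }a .
\end{equation}
For pure data, $X\cdot X'/n$ and $X\cdot m/n$ therefore differ from $|m|^2/n$ by terms that vanish in probability. Expanding the square shows that $|\langle\phi(X)\rangle-\phi(m)|^2\to0$ in probability.

We now return to the model \eqref{model}, with parameter $\lambda_n\to\lambda$. By \eqref{RS} and \eqref{subg}, Lemma~\ref{lem:rigid} applies with $\theta=\phi$. Part (i) gives $|\E[\phi(S)|W]|^2\to m_*^p$ in probability. Suppose that $T$ leaks little and that $(W,T)$ is pure, and let $m=\E[S|W,T]$. Then part (ii) and the previous paragraph give
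\begin{equation}\label{rigidmean}
\big|\phi(m)-\E[\phi(S)|W]\big|\to0,\qquad\frac{|m|^2}n\to m_*,\qquad\frac{m\cdot S}n\to m_*\qquad\text{in probability.}
\end{equation}

\subsubsection*{Proof of Lemma~\ref{lem:sign}}
By \eqref{pin} there is $t\le n^{-1/2}$ for which $(W,R_t)$ is pure. The side channel leaks at most $tnM^2/2$ nats, so \eqref{rigidmean} holds for $m=\E[S|W,R_t]$. Let $v$ minimize $|\phi(v)-\E[\phi(S)|W]|$ over the grid. Comparing $v$ with the grid point nearest to $m$ shows that $|\phi(v)-\phi(m)|\to0$ in probability. Hence $|v|^2/n\to m_*$ and $|v\cdot m|/n\to m_*$. Finally $v\cdot(S-m)/n\to0$ by \eqref{pure}. \qed

\section{The energy identity}\label{sec:energy}

Identity \eqref{pin} bounds the squared norm of the second posterior cumulant by $O(n)$, on average over $t$. We need the same order for all higher cumulants. It holds if the cumulant is averaged over the noise of the side channel before the norm is taken.

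\begin{lemma}[Averaged cumulants]\label{lem:cum}
Let $\cD$ be any data, and let $R_t=\sqrt t\,S+G$ with $G$ independent of $(S,\cD)$. Let $\kappa_j$ be the $j$-th cumulant tensor of the law of $S$ given $(\cD,R_t)$. Then, almost surely,
\[
|\E_G\,\kappa_j|^2\le(j-1)!\,M^2\,n\,t^{1-j}.
\]
\end{lemma}
\begin{proof}
The posterior is proportional to $e^{\sqrt tR_t\cdot x-t|x|^2/2}P_{S|\cD}(dx)$. Its mean $m$ therefore satisfies $\nabla_G^{j-1}m=t^{(j-1)/2}\kappa_j$. Bessel's inequality for the Hermite expansion states that $|\E\nabla^kg(G)|^2\le k!\,\E g(G)^2$ for every smooth $g$ that is bounded together with its derivatives. Apply it with $k=j-1$ to each component $m_i\in[-M,M]$, and sum over $i$.
\end{proof}

We use two standard facts about Gaussian tensors. Let $\|\cdot\|_{\rm inj}$ be the injective norm, that is, the supremum of the inner product with tensor products of unit vectors. Let $\|\cdot\|_*$ be its dual, the nuclear norm. First, a net argument gives $\E\|Z\|_{\rm inj}^2\le Cn$ for a standard Gaussian tensor of any fixed order. Second, Chevet's inequality \cite[Section 8.7]{Ver} states that
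\[
\E\sup_{A_1\in\mathcal A_1,\,A_2\in\mathcal A_2}Z\cdot(A_1\otimes A_2)\le C\big[w(\mathcal A_1)\,\mathrm{rad}(\mathcal A_2)+\mathrm{rad}(\mathcal A_1)\,w(\mathcal A_2)\big],
\]
where $w$ is the Gaussian width and $\mathrm{rad}$ the largest Euclidean norm. By the first fact, the unit ball of the nuclear norm has width at most $C\sqrt n$. So for any splitting of the $p$ slots into two non-empty groups,
\begin{equation}\label{chevet}
\E\sup\big\{|Z\cdot(A_1\otimes A_2)|:\ \|A_k\|_*\le1,\ |A_k|\le\eta,\ k=1,2\big\}\le C\eta\sqrt n .
\end{equation}

\subsubsection*{Proof of Lemma~\ref{lem:energy}}

\paragraph{Three nearby centres.}
Put $T=(\hat m,\widetilde W)$ and $\Gamma=W-\widetilde W$. Choose $t_n\to0$ with $nt_n\to\infty$. For the second assertion of the lemma, also require $\E|\Gamma|^2\ll n^jt_n^{j-1}$. By \eqref{pin} there is $t\in[t_n,2t_n]$ for which both $(W,R_t)$ and $(W,T,R_t)$ are pure. Set
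\[
m^0=\E[S|W,R_t],\qquad m=\E[S|W,T,R_t].
\]
Both vectors satisfy \eqref{rigidmean}. Thus $m$, $m^0$ and $\hat m$ all have mean square error $n(\rho-m_*)+o(n)$. The last two are functions of $(W,T,R_t)$, so Pythagoras' theorem gives
\begin{equation}\label{centres}
\E|m-m^0|^2+\E|m-\hat m|^2=o(n).
\end{equation}
It follows that, in probability,
\[
\frac{|\hat m|^2}n\to m_*,\qquad\frac{\hat m\cdot(S-\hat m)}n\to0,\qquad\frac{|S-\hat m|^2}n\to\rho-m_* .
\]
These quantities are bounded. Hence $\E[\phi_j\cdot\phi_k]\to w_j\delta_{jk}$, and so $\E[\phi(S)\cdot\phi_j]\to w_j$. Since $\widetilde W=\sqrt{\lambda n}\,\phi(S)+Z-\Gamma$, it remains to prove that
\begin{equation}\label{todo}
\E[Z\cdot\phi_j]=o(\sqrt n)\qquad\text{and}\qquad\E[\Gamma\cdot\phi_j]=o(\sqrt n).
\end{equation}
Both $Z$ and $\Gamma$ have mean square injective norm $O(n)$. By \eqref{centres} and the Cauchy--Schwarz inequality, we may therefore replace any occurrence of $\hat m$ in \eqref{todo} by $m$ or $m^0$, at a cost $o(\sqrt n)$.

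\paragraph{The noise term.}
Replace $\hat m$ by $m^0$ everywhere. A term of $\phi_j$ is then $n^{-p/2}a_1\otimes\dots\otimes a_p$, where $j$ of the $a_k$ equal $S-m^0$ and the others equal $m^0$. With $\langle-\rangle$ the posterior given $(W,R_t)$, we have $\nabla_Z\,m^0_i=\sqrt{\lambda n}\,\langle(X_i-m^0_i)\,\phi(X)\rangle$. Gaussian integration by parts gives
\[
n^{-p/2}\,\E[Z\cdot(a_1\otimes\dots\otimes a_p)]=\sqrt{\lambda n}\sum_{k=1}^p\pm\,\E\Big\langle\frac{X\cdot(X-m^0)}n\prod_{l\ne k}\frac{X\cdot a_l}n\Big\rangle .
\]
Because $j\ge2$, every product contains a factor $X\cdot(S-m^0)/n$. This factor tends to zero in $L^2$ by \eqref{pure}, since $X$ and $S$ are independent replicas. The other factors are bounded. This proves the first half of \eqref{todo}.

\paragraph{The displacement term.}
Replace each factor $S-\hat m$ by $S-m$, and keep the other factors $\hat m$. Then condition on $(W,T,R_t)$, which fixes $\Gamma$ and $\hat m$. The tensor $(S-m)^{\otimes j}$ is replaced by the $j$-th central moment of the posterior. This moment is a sum of tensor products of cumulants, one for each partition of the $j$ slots into parts of size at least two.

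Consider first the partition with a single part. The noise $G$ is independent of $(S,W,T)$, so we may average $\kappa_j$ over $G$ first. Lemma~\ref{lem:cum} and the choice of $t_n$ give
\[
n^{-p/2}\,\big|\E[\Gamma\cdot(\kappa_j\otimes\hat m^{\otimes(p-j)})]\big|\le Cn^{-j/2}\,\E\big[|\Gamma|\,|\E_G\kappa_j|\big]\le C\sqrt n\,\Big(\frac{\E|\Gamma|^2}{n^jt^{j-1}}\Big)^{1/2}=o(\sqrt n).
\]

Consider next a partition with at least two parts. For $k\ge2$, the normalized central moment $n^{-k/2}\langle(X-m)^{\otimes k}\rangle$ has bounded nuclear norm. Its squared Euclidean norm is $\langle((X-m)\cdot(X'-m)/n)^k\rangle$, which tends to zero in probability by purity. Cumulants of order at least two are polynomials without constant term in these moments. So $n^{-k/2}\kappa_k$ has the same two properties.

The term to be estimated is thus a constant times $\E[\Gamma\cdot(A_1\otimes A_2)]$, where $A_1$ is one normalized cumulant and $A_2$ collects the remaining factors. Here $\|A_k\|_*\le1$, and $|A_k|\to0$ in probability for $k=1,2$.

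Fix $\eta>0$ and write $\Gamma=\sqrt{\lambda n}\,\phi(S)+Z-\widetilde W$. On the event that $|A_1|,|A_2|\le\eta$, the signal contributes at most $C\eta^2\sqrt n$. On the same event, $Z$ and $\widetilde W$ each contribute at most $C\eta\sqrt n$ by \eqref{chevet}, which uses only their marginal law. The complementary event has probability $o(1)$, and on it we bound the inner product by $\|\Gamma\|_{\rm inj}$. Its contribution is $o(\sqrt n)$ by the Cauchy--Schwarz inequality. Since $\eta$ is arbitrary, the second half of \eqref{todo} follows. \qed

\appendix
\section{The RS formula for the centred model}\label{app}

We prove Lemma~\ref{lem:centred} with the continuous form of the adaptive interpolation of \cite{BM}. Formulas of this type are known in greater generality \cite{CMX,RR}; a direct proof is shorter than a reduction to them.

We work under $Q_y$. The first two moments of $\pi_{y_i}$, and its mutual information in a Gaussian channel, are bounded continuous functions of $y_i$. Hence
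\[
\frac{|\hat m|^2}n\to m_*,\qquad\frac{\E|S|^2}n\to\rho,\qquad\frac1nI(S;R_s)\to i(h+s)-i(h).
\]
Put
\[
\chi(q)=\lambda\sum_{j=2}^r\binom pjm_*^{p-j}(q-m_*)^j+\lambda'q^p .
\]
This function is convex and non-decreasing on $[m_*,\rho]$. It differs from $\zeta_r$ by an affine function of slope $h$, so
\[
i_{\rm RS}(q;\zeta_r)=i(h+\chi'(q))+\tfrac12B_\chi(\rho,q).
\]

Let $I_n(t,s)=\frac1nI(S;\sqrt{tn}\,\Psi(S)+Z,\ R_s)$, so that $I_y/n=I_n(1,0)$. These functions are uniformly Lipschitz and concave in $s$. It suffices to treat a subsequence along which they converge locally uniformly.

Let $q=X\cdot S/n$. Both $X$ and $S$ have marginal law $\bigotimes_i\pi_{y_i}$, so $X\cdot\hat m/n$ and $S\cdot\hat m/n$ tend to $m_*$. Therefore $\Psi(X)\cdot\Psi(S)-\chi(q)\to0$ and $|\Psi(S)|^2\to\chi(\rho)$ in $L^1$, uniformly in $(t,s)$. The mean overlap $\E\langle q\rangle=\E|\langle X\rangle|^2/n$ lies between $|\hat m|^2/n$ and $\E|S|^2/n$. Let $q_n(t,s)$ be the point of $[m_*,\rho]$ nearest to it. This function is continuous, and by \eqref{pin} it is non-decreasing and Lipschitz in $s$ for fixed $n$.

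For each $t$, Lemma~\ref{lem:rigid}(i) applies with $\theta(x)=x/\sqrt n$ at all but countably many $s$. It shows that $|\langle X\rangle|^2/n$ concentrates around its mean. Together with \eqref{pin} and \eqref{pure}, this gives $\E\langle(q-q_n)^2\rangle\to0$ in $L^1$ on bounded sets of $(t,s)$. The I-MMSE relation then yields
\[
\partial_tI_n=\tfrac12\big(\chi(\rho)-\chi(q_n)\big)+\varepsilon_n(t,s),\qquad\partial_sI_n=\tfrac12(\rho-q_n)+o(1),
\]
where $\varepsilon_n\to0$ in $L^1$ on bounded sets and the $o(1)$ is uniform.

For a trial function $a:[0,1]\to[m_*,\rho]$, put $s(\tau)=\epsilon+\int_0^\tau\chi'(a)$. Integrating along the path $(1-\tau,s(\tau))$ gives the sum rule
\[
i(h)+I_n(1,\epsilon)=i\Big(h+\epsilon+\int_0^1\chi'(a)\,d\tau\Big)+\frac12\int_0^1\big[B_\chi(\rho,a)-B_\chi(q_n,a)\big]d\tau+\int_0^1\varepsilon_n\,d\tau+o(1).
\]
We make two choices of $a$.

First take $a$ constant, equal to a minimizer of $i_{\rm RS}(\cdot\,;\zeta_r)$ on $[m_*,\rho]$. Since $B_\chi(q_n,a)\ge0$, the first two terms on the right add up to at most $\min i_{\rm RS}+C\epsilon$.

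Next take $a(\tau)=q_n(1-\tau,s(\tau))$. This is an ordinary differential equation for $s$, with a unique solution. Now $B_\chi(q_n,a)=0$. Since $i$ is increasing and concave, the first two terms add up to at least $\int_0^1i_{\rm RS}(a(\tau);\zeta_r)\,d\tau\ge\min i_{\rm RS}$.

In both cases the velocity of $s$ is bounded and non-decreasing in $s$. So the map $\epsilon\mapsto s(\tau)$ does not decrease distances. Consequently the term containing $\varepsilon_n$ tends to zero after averaging over $\epsilon\in[0,\epsilon_0]$. Finally, $|I_n(1,\epsilon)-I_n(1,0)|\le M^2\epsilon/2$. Letting $n\to\infty$ and then $\epsilon_0\to0$ proves the lemma. \qed

\end{document}
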